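# Does more correlation mean more power? Yule's correlation test at a finite horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the two-sided test of independence based on the empirical correlation of two paths is unbiased when the horizon is finite. The paths are jointly Gaussian with a common covariance of rank at least two, otherwise arbitrary, and their cross-covariance is $r$ times that covariance. We prove that the power is strictly increasing in $|r|$ whenever the size of the test is at most $0.06$. For Ornstein-Uhlenbeck paths with a common drift $\theta\ge0$, started at zero or in equilibrium, the same holds at every level and every horizon. For general covariances some restriction on the level is necessary: we construct a covariance of rank four for which the test is biased at a level close to one. An application to two solutions of the stochastic heat equation is given.

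## 1 Introduction and Setup

The purpose of this paper is to describe the power function of the most common test of independence for two paths, without letting the horizon tend to infinity. For continuous paths $X_1,X_2$ on $[0,T]$, the empirical correlation, also called Yule's nonsense correlation, is
$$
\rho(T)=\frac{Y_{12}}{\sqrt{Y_{11}Y_{22}}},\qquad Y_{ij}=\int_0^T(X_i-\bar X_i)(X_j-\bar X_j)\,dt,\qquad \bar X_i=\frac1T\int_0^TX_i\,dt .
$$
Our guiding example is the pair of Ornstein-Uhlenbeck (OU) processes
$$
dX_i(t)=-\theta X_i(t)\,dt+dW_i(t),\qquad i=1,2, \tag{1}
$$
where the Brownian motions $W_1,W_2$ have correlation $r\in(-1,1)$. We test

$$H_0:\ r=0\qquad\text{versus}\qquad H_a:\ r\neq0$$

by rejecting when $|\rho(T)|>c$, for a fixed $c\in(0,1)$. The power is $\Pi(r)=P_r(|\rho(T)|>c)$, an even function of $r$, and the size is $\alpha=\Pi(0)$. The test is *unbiased* if $\Pi(r)\ge\Pi(0)$ for all $r$.

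Since Yule [12], most work on this statistic has concerned its null law. Ernst, Shepp and Wyner [7] found its variance for Brownian paths. Ernst, Rogers and Zhou [6] computed higher moments and proved that $\rho(T)\to r$ for OU paths with $\theta>0$. Douissi, Es-Sebaiy and Viens [4] quantified the normal approximation under $H_0$. Power was taken up by Douissi, Ernst and Viens [3] for the model (1), and by Ernst and Huang [8] for AR(1) series. Both papers show that the Type-II error at a fixed $r\ne0$ vanishes as the horizon grows. Recently Pillai [10] obtained exact integral formulas for the density of $\rho$, including correlated Brownian paths, and studied its Fisher information.

The restriction to one fixed alternative in [3] prompts our question. *At a given horizon, does a larger $|r|$ always make rejection more likely? Is rejection even more likely under $H_a$ than under $H_0$?* To our knowledge, this has not been asked for autocorrelated paths.

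For independent normal pairs the answer is classical: given the first sample, the test statistic has a noncentral Student law; see [9, Chapter 5], and [1] for several variables. Autocorrelation breaks this argument, because the regression coefficient and the residuals are no longer independent. Coupling does not settle the matter either. As $r$ increases, mass leaves the acceptance region at $c$, but it also enters at $-c$, and the two flows must be compared.

The question makes sense for any Gaussian pair with a common covariance $K$ and cross-covariance $rK$, and we answer it in that setting.

- For every such $K$ of rank at least two, $\Pi$ is strictly increasing in $|r|$ if $\alpha\le0.06$. An explicit condition on the eigenvalues of $K$ gives the same conclusion at every level (Theorem 6).
- That condition holds for OU paths with $\theta\ge0$ and any $T$, started at zero or in equilibrium. The paths may be observed continuously or at three or more equally spaced times (Theorem 7).
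- There is a $K$ of rank four for which the test is biased at some level (Theorem 9). So no argument can cover all covariances and all levels at once.

The first statement covers fractional Brownian motion, Gaussian ARMA series and explosive OU paths, with any sampling scheme and any linear detrending common to both paths. It concerns the statistic $\rho$ with a deterministic threshold. We make no claim that $\rho$ is efficient; in (1), continuous observation reveals $r$ through the quadratic covariation.

Our starting point is the rotation invariance used in [6], and the resulting separation of the Gram matrix into a shape and a uniform angle in [10]. We write the tail of the shape as a Laplace transform and show that convexity of this tail controls the two flows. Convexity can fail. The main work is to show that it fails only well below the critical value of a test of small size, and not by enough to matter.

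Section 2 collects known facts, and Section 3 studies the shape variable. Section 4 contains the results on power. Section 5 lists open questions and treats the stochastic heat equation. The Appendix bounds the OU eigenvalues.

## 2 Elements of the analysis of Gram matrices

Throughout, $N$ denotes a standard normal variable.

- **The model.** Let $K$ be a trace-class covariance operator on a real separable Hilbert space, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and $\lambda_2>0$. The pair $(X_1,X_2)$ is centered Gaussian, with covariances $K$ and cross-covariance $rK$, and
$$\rho=\frac{\langle X_1,X_2\rangle}{\|X_1\|\,\|X_2\|}.$$
For $\rho(T)$, the operator $K$ is the covariance of $X_i-\bar X_i$ in $L^2[0,T]$. Since $\rho$ is scale-free, we take $\lambda_1=1$ and set
$$
\kappa_k=\lambda_k(2-\lambda_k),\qquad \kappa(K)=\sum_{k\ge2}\kappa_k . \tag{2}
$$

- **Shape and orientation** ([6]; [10, Theorem 1]). Let $X,X'$ be independent with covariance $K$. Their Gram matrix $S$ is almost surely invertible. Put
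$$
(x_0,x_1,x_2)=\frac{(S_{11}+S_{22},\ 2S_{12},\ S_{11}-S_{22})}{2\sqrt{\det S}},\qquad R=\sqrt{x_0^2-1}.
$$
The law of $(X,X')$ is invariant under rotations. Hence $(x_1,x_2)=R(\sin\phi,\cos\phi)$, with $\phi$ uniform and independent of $R$. We write
$$G(p)=P(x_0^2>p),\qquad p\ge1 .$$

- **The correlated case** ([10, Theorem 9]). Realize the pair as $X_1=X\cos\omega+X'\sin\omega$ and $X_2=X\sin\omega+X'\cos\omega$, with $\sin2\omega=r$. Then $\langle X_1,X_2\rangle=S_{12}+\frac r2\operatorname{tr}S$, and the Gram determinant is $(1-r^2)\det S$. With $r=\tanh\zeta$,
$$
\frac{\rho}{\sqrt{1-\rho^2}}=x_0\sinh\zeta+x_1\cosh\zeta . \tag{3}
$$
Write $c=\tanh w$. The test rejects when (3) exceeds $\sinh w$ in absolute value, so its size is
$$
\alpha=\frac2\pi\int_0^{\pi/2}G\Big(1+\frac{\sinh^2w}{\sin^2\omega}\Big)\,d\omega . \tag{4}
$$

- **Two Gaussian integrals.** For $y,u,D\ge0$,
$$
P(|N|>y)=\frac2\pi\int_0^{\pi/2}e^{-y^2/(2\sin^2\omega)}\,d\omega, \tag{5}
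$$
$$
E\,e^{-\frac u2(N^2+D^2/N^2)}=\frac{e^{-D\sqrt{u(1+u)}}}{\sqrt{1+u}} . \tag{6}
$$
The first is Craig's formula [2]. The second is the Laplace transform of the one-sided stable law of index $1/2$, after rescaling $N$.

## 3 The shape variable: an exact formula and convexity

### 3.1 The tail of $x_0^2$ as a Laplace transform

Expand $X=\sum\sqrt{\lambda_k}\,g_ke_k$ in eigenvectors of $K$, with independent standard normal $g_k$. Set
$$
Q_1=\sum_k\lambda_kg_k^2,\qquad Q_2=\sum_k\lambda_k^2g_k^2,\qquad V=\frac{Q_1^2}{Q_2}.
$$
Up to a factor $4$, $V$ is the singular Wald statistic studied by Drton and Xiao [5]. Pillai [10, Theorem 2] recovers the law of the shape by an Abel inversion. The next result carries out such an inversion in terms of $V$.

**Proposition 1.** *For every $p\ge1$,*
$$
G(p)=\sqrt p\;E\,e^{-(p-1)V/2}. \tag{7}
$$

**Proof.** Fix $\sigma>0$ and write $u_\omega=\sigma^2/\sin^2\omega$. We compute $P(S_{12}>\sigma S_{11})$ in two ways.

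Given $X$, the variable $S_{12}$ is centered normal with variance $Q_2$, and $S_{11}=Q_1$. By (5), the probability equals
$$\frac1\pi\int_0^{\pi/2}E\,e^{-u_\omega V/2}\,d\omega .$$

The event can also be written $x_1-\sigma x_2>\sigma x_0$. Given $R$, it has probability zero if $R\le\sigma$, and otherwise probability
$$
\frac1\pi\arccos\frac{\sigma\sqrt{1+R^2}}{R\sqrt{1+\sigma^2}}=\frac1\pi\int_\sigma^R\frac{\sigma\,dy}{y\sqrt{1+y^2}\sqrt{y^2-\sigma^2}} .
$$
Taking expectations and substituting $y=\sigma/\sin\omega$ gives
$$\frac1\pi\int_0^{\pi/2}\frac{G(1+u_\omega)}{\sqrt{1+u_\omega}}\,d\omega .$$

Let $\delta(u)=G(1+u)/\sqrt{1+u}-Ee^{-uV/2}$, a bounded right-continuous function. With $v=\sigma^{-2}$ and $t=v\sin^2\omega$, we have shown that
$$\int_0^v\frac{\delta(1/t)}{\sqrt t\,\sqrt{v-t}}\,dt=0\qquad\text{for all }v>0 .$$
The Abel transform is injective on locally integrable functions, so $\delta=0$. ∎

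As a check, $n$ equal eigenvalues give $V\sim\chi^2_n$ and the classical $G(p)=p^{-(n-1)/2}$.

By (7), $G$ is positive, $G(1)=1$, and $x_0^2$ has a smooth density $f=-G'$ on $(1,\infty)$. For $p>1$ put $u=p-1$, and let $P_p$ be the probability with density proportional to $e^{-uV/2}$ with respect to $P$. Differentiating (7) gives
$$
f(p)=\frac{G(p)}{2p}\,\big(E_p[pV]-1\big),\qquad G''(p)=\frac{G(p)}{4p^2}\,\big(E_p[(pV-1)^2]-2\big). \tag{8}
$$

### 3.2 Where the tail is convex

We separate the first coordinate from the others. Let $\mathcal F=\sigma(g_k:k\ge2)$ and
$$
B=\sum_{k\ge2}\lambda_k^2g_k^2,\qquad D=\sum_{k\ge2}\lambda_k(1-\lambda_k)g_k^2,\qquad M=B+2D=\sum_{k\ge2}\kappa_kg_k^2 .
$$
Then $Q_2=g_1^2+B$ and $Q_1=Q_2+D$, so that
$$
V=g_1^2+M+\frac{D^2}{g_1^2+B},\qquad \tau:=\frac{Q_1}{Q_2}=1+\frac{D}{g_1^2+B}. \tag{9}
$$

**Lemma 2.** *Under $P_p$ and conditionally on $\mathcal F$, the variable $pg_1^2$ is stochastically larger than $N^2$. Moreover,*
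$$E_p[\tau\mid\mathcal F]\le1+\frac\pi2\sqrt{p/u}.$$

**Proof.** By (9), the conditional density of $g_1$ is proportional to
$$e^{-pg^2/2}\,\exp\Big(-\frac{uD^2}{2(g^2+B)}\Big).$$
The second factor is nondecreasing in $g^2$, which proves the first claim.

For the second claim we may assume $D>0$. Put $y=g^2+B$ and $q=D\sqrt{u/p}$. We must show that $q/y$ has conditional mean at most $\pi/2$.

The density is a decreasing function of $y+q^2/y$. So the conditional law of $|g_1|$ is a mixture of uniform laws on intervals of the form $\{g\ge0:\ y_-\le y\le y_+\}$, where $y_-y_+=q^2$. Substitute $g=\sqrt B\tan\omega$, so that $\cos\omega=\sqrt{B/y}$. Such an interval becomes $[\omega_-,\omega_+]\subset[0,\pi/2)$, and the average of $q/y$ over it is
$$
\frac qB\cdot\frac{\omega_+-\omega_-}{\tan\omega_+-\tan\omega_-}
=\frac{q}{\sqrt{y_+\max(y_-,B)}}\cdot\frac{\omega_+-\omega_-}{\sin(\omega_+-\omega_-)}\le\frac\pi2 . \qquad ∎
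$$

From now on,
$$
m_0=0.37,\qquad \gamma=1+\frac\pi2,\qquad \Theta(p)=\sum_{k\ge2}\frac{p\kappa_k}{1+\gamma p\kappa_k}.
$$
The function $\Theta$ is continuous and strictly increasing, and $\Theta(p)/p$ is decreasing. Its limit at infinity is at least $1/\gamma>0.388>m_0$.

**Proposition 3.** *Let $p>1$ and $m(p)=pE_p[M]$. Then:*

*(a) $m(p)\ge\max\{\kappa(K),\Theta(p)\}$;*

*(b) $f(p)\ge G(p)\,m(p)/(2p)$;*

*(c) $G''(p)>0$ whenever $m(p)\ge m_0$.*

**Proof.** (a) The derivative of $V$ with respect to $g_k^2$ is $\tau\lambda_k(2-\tau\lambda_k)$. Integration by parts in $g_k$ gives
$$
1=E_p\big[g_k^2\big(1+u\,\tau\lambda_k(2-\tau\lambda_k)\big)\big].
$$
There is no integrability problem, since $\tau\lambda_kg_k^2\le V$ and $\tau^2\lambda_k^2g_k^2\le V$.

We have $\tau\lambda_k(2-\tau\lambda_k)\le1$, so $E_p[g_k^2]\ge1/p$. Since $\tau\ge1$, we also have $\tau\lambda_k(2-\tau\lambda_k)\le\tau\kappa_k$. For $k\ge2$, Lemma 2 then yields
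$$
1\le E_p[g_k^2]\,\Big(1+\kappa_k\big(u+\tfrac\pi2\sqrt{up}\big)\Big)\le E_p[g_k^2]\,(1+\gamma p\kappa_k).
$$
Multiply each of the two lower bounds on $E_p[g_k^2]$ by $p\kappa_k$ and sum over $k\ge2$.

(b) By (9), $pV\ge pg_1^2+pM$. By Lemma 2, $E_p[pg_1^2]\ge1$. Now use (8).

(c) The function $h(m)=E(N^2+m-1)_+^2$ is convex and increasing. Lemma 2 and Jensen's inequality give
$$E_p[(pV-1)^2]\ge E_p[h(pM)]\ge h(m(p)).$$
For $0\le m\le1$, bounding the normal density by $(2\pi)^{-1/2}$ gives
$$
h(m)=2+m^2-E(1-m-N^2)_+^2\ \ge\ 2+m^2-\frac{16\,(1-m)^{5/2}}{15\sqrt{2\pi}} .
$$
At $m=m_0$ the right side exceeds $2+0.1369-0.1341>2$. We conclude by (8). ∎

If $\kappa(K)\ge m_0$, then $G''>0$ on all of $(1,\infty)$. If $\kappa(K)<m_0$, then $\Theta(1)<m_0$, and there is a unique $p_1>1$ with $\Theta(p_1)=m_0$. Proposition 3, with the monotonicity of $G$ and of $\Theta(p)/p$, then gives
$$
G''>0\ \text{ on }[p_1,\infty),\qquad f\ge\frac{m_0\,G(p_1)}{2p_1}\ \text{ on }(1,p_1]. \tag{10}
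$$

### 3.3 Small levels lie beyond $p_1$

**Proposition 4.** *If $\kappa(K)<m_0$ and $\alpha\le0.06$, then $\cosh^2w>2.54\,p_1$.*

**Proof.** By (9), $V\le g_1^2+M+D^2/g_1^2$. Using (7), then (6), then $D\le M/2$, we obtain
$$
G(p)\ge E\,e^{-uM/2-D\sqrt{up}}\ge E\,e^{-pM}=\prod_{k\ge2}(1+2p\kappa_k)^{-1/2}.
$$

Suppose that $\cosh^2w\le2.54\,p_1$. The argument of $G$ in (4) is then at most $2.54\,p_1/\sin^2\omega$. Hence
$$
\alpha\ge\frac2\pi\int_0^{\pi/2}\prod_{k\ge2}(1+t\,p_1\kappa_k)^{-1/2}\,d\omega,\qquad t=\frac{5.08}{\sin^2\omega}>\gamma .
$$
Let $y_k=p_1\kappa_k/(1+\gamma p_1\kappa_k)$, so that $\sum_{k\ge2}y_k=m_0$. Since $\gamma m_0<1$,
$$
\prod_{k\ge2}(1+t\,p_1\kappa_k)=\prod_{k\ge2}\frac{1+(t-\gamma)y_k}{1-\gamma y_k}\le\frac{e^{(t-\gamma)m_0}}{1-\gamma m_0}.
$$
By (5), and because $5.08\,m_0=1.8796$,
$$
\alpha\ge\sqrt{1-\gamma m_0}\;e^{\gamma m_0/2}\;P(N^2>1.8796)>0.355\times0.170>0.06 .
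$$
This is a contradiction. ∎

## 4 The power of the test under $H_a$

### 4.1 Comparing the two flows

For $w,\zeta>0$ set
$$
a=\cosh w\cosh\zeta,\qquad b=\sinh w\sinh\zeta,\qquad p_\pm=(a\pm b)^2=\cosh^2(w\pm\zeta).
$$
For $|t|\le b$, define
$$
k_t(x)=\frac{x+t}{\sqrt{(x+t)^2-a^2}}\,\mathbf 1_{\{x+t>a\}} .
$$

**Proposition 5.** *The function $\zeta\mapsto\Pi(\tanh\zeta)$ is locally absolutely continuous on $[0,\infty)$, with derivative almost everywhere equal to*
$$
\frac{I(\zeta)}{\pi\cosh\zeta},\qquad I(\zeta)=\int_1^\infty f(x^2)\,\big(k_b(x)-k_{-b}(x)\big)\,2x\,dx .
$$
*Moreover, $I(\zeta)>0$ provided that*
$$
G''>0\ \text{ on }(p_+,\infty)\qquad\text{and}\qquad f\ge f(p_+)\ \text{ on }(p_-,p_+). \tag{11}
$$

**Proof.** Condition on $x_0=x>1$. By (3), the event $\rho\le\pm c$ is $\sin\phi\le A_\pm$, where
$$
A_\pm=\frac{\pm\sinh w-x\sinh\zeta}{\cosh\zeta\,\sqrt{x^2-1}} .
$$
Its probability is $\frac12+\frac1\pi\arcsin A_\pm$, with $A_\pm$ truncated to $[-1,1]$. Direct computation gives
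$$
\partial_\zeta A_\pm=-\frac{x\pm b}{\cosh^2\zeta\,\sqrt{x^2-1}},\qquad 1-A_\pm^2=\frac{(x\pm b)^2-a^2}{\cosh^2\zeta\,(x^2-1)} .
$$
So this conditional probability is absolutely continuous in $\zeta$, with derivative $-k_{\pm b}(x)/(\pi\cosh\zeta)$. Tonelli's theorem, applied to each sign, proves the first claim.

Now assume (11). The kernel $k_b-k_{-b}$ vanishes for $x^2<p_-$ and is nonnegative for $p_-<x^2<p_+$. It is locally integrable, and it is $O(x^{-3})$ at infinity. So $I(\zeta)$ does not increase if we replace $f(p)$ by
$$f(\max(p,p_+))=\int_{\max(p,p_+)}^\infty G''(y)\,dy .$$
By Fubini's theorem,
$$
I(\zeta)\ge2\int_{p_+}^\infty G''(y)\,\big(J_{\sqrt y}(b)-J_{\sqrt y}(-b)\big)\,dy,\qquad J_z(t)=\int_1^zx\,k_t(x)\,dx .
$$

It remains to show that $J_z(b)>J_z(-b)$ for $z>a+b$. Let $\Delta_t=\sqrt{(z+t)^2-a^2}$. The substitution $v=\sqrt{(x+t)^2-a^2}$ gives
$$
J_z(t)=\int_0^{\Delta_t}\big(\sqrt{v^2+a^2}-t\big)\,dv,\qquad J_z'(t)=\frac{a^2-t^2-tz}{\Delta_t}.
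$$
For $0\le t\le b$ we have $t<a$ and $\Delta_{-t}\le\Delta_t$, so
$$
J_z'(t)+J_z'(-t)=(a^2-t^2)\Big(\frac1{\Delta_t}+\frac1{\Delta_{-t}}\Big)+tz\Big(\frac1{\Delta_{-t}}-\frac1{\Delta_t}\Big)>0 .
$$
Integrating over $t\in[0,b]$ finishes the proof. ∎

**Theorem 6.** *Let $K$ be any trace-class covariance of rank at least two, and let $c\in(0,1)$. Assume that at least one of the following holds:*

*(i) the size $\alpha=P_0(|\rho|>c)$ is at most $0.06$;*

*(ii) $\kappa(K)\ge0.37$.*

*Then $P_r(|\rho|>c)$ is a strictly increasing function of $|r|\in[0,1)$. In particular, the test is unbiased.*

**Proof.** By Proposition 5, it suffices to check (11) for every $\zeta>0$. If $\kappa(K)\ge m_0$, then $G''>0$ on $(1,\infty)$, and (11) holds.

Assume now that $\kappa(K)<m_0$ and $\alpha\le0.06$. Write $p_1=\cosh^2w_1$ with $w_1>0$. By Proposition 4, $p_+>\cosh^2w>p_1$, so the first half of (11) follows from (10). If $p_-\ge p_1$, so does the second half.

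There remains the case $p_-<p_1$. Then $|w-\zeta|<w_1$, and hence $w+\zeta>2w-w_1>0$. Since $\cosh(2w-w_1)\cosh w_1\ge\cosh^2w$, Proposition 4 gives
$$
p_+\ge\frac{\cosh^4w}{p_1}>2.54^2\,p_1>\Big(1+\frac2{m_0}\Big)p_1 .
$$
The density $f$ decreases on $[p_1,p_+]$, and its integral over this interval is at most $G(p_1)$. Therefore
$$
f(p_+)\le\frac{G(p_1)}{p_+-p_1}\le\frac{m_0\,G(p_1)}{2p_1}.
$$
By (10), $f\ge f(p_+)$ on $(1,p_1]$. The same inequality holds on $[p_1,p_+]$ by monotonicity. This proves (11). ∎

### 4.2 Ornstein-Uhlenbeck paths: every level and every horizon

**Theorem 7.** *Let $(X_1,X_2)$ solve (1), either with $\theta\ge0$ and $X_1(0)=X_2(0)=0$, or with $\theta>0$ and the stationary initial law of the pair. For every $T>0$ and every $c\in(0,1)$, the probability $P_r(|\rho(T)|>c)$ is strictly increasing in $|r|$. The same holds for the Pearson correlation of the observations at times $T/n,2T/n,\dots,T$, for every $n\ge3$.*

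**Proof.** Lemma 11 in the Appendix gives $\kappa(K)>0.39$ in all these cases. Apply Theorem 6(ii). ∎

Thus $|\rho(T)|$ is stochastically increasing in $|r|$. Statements about one alternative therefore extend to composite hypotheses. Write $\beta(r)=1-\Pi(r)$ for the Type-II error.

**Corollary 8.** *In the setting of Theorem 7, let $r_0\in(0,1)$.*

*(a) We have $\sup_{|r|\ge r_0}\beta(r)=\beta(r_0)$ and $\sup_{r\ne0}\beta(r)=1-\alpha$.*

*(b) If $P_{r_0}(|\rho|>c)=\alpha'$, then rejecting when $|\rho|>c$ is an unbiased test of size $\alpha'$ of $|r|\le r_0$ against $|r|>r_0$.*

*(c) Let $\theta>0$ and $q>0$. For continuous observation, the Type-II error of the test $\sqrt{\theta T}\,|\rho(T)|>q$ of [3] tends to zero as $T\to\infty$, uniformly over $|r|\ge r_0$.*

**Proof.** Parts (a) and (b) follow from Theorem 7 and the continuity of $\Pi$. For (c), use (a) and the convergence $\rho(T)\to r_0$ under $P_{r_0}$, which follows from the ergodic theorem; see [3, 6]. ∎

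The authors of [3] doubted that a test against all $r\ne0$ could be asymptotically powerful. Corollary 8 shows that for their correlation test, uniformity is lost only as $r$ approaches $0$.

### 4.3 A biased test

**Theorem 9.** *There exist $\varepsilon,\eta>0$, $c\in(0,1)$ and $r\neq0$ such that, for $K$ with nonzero eigenvalues proportional to $(1/\varepsilon,1,\eta,\eta)$,*
$$P_r(|\rho|>c)<P_0(|\rho|>c).$$

**Proof.** Let $\Psi$ be the set of odd, smooth, compactly supported functions on $\mathbb R$ that are nonnegative on $[0,\infty)$.

*Step 1: if the test is unbiased for every $c$, then $E\psi'(x_1)\ge0$ for all $\psi\in\Psi$.*

The function $F(s)=\int_s^\infty\psi(t)(1+t^2)^{-1}dt$ is a positive mixture of the indicators of $\{|s|\le t\}$. By (3), unbiasedness forces $EF(x_0\sinh\zeta+x_1\cosh\zeta)$ to be maximal at $\zeta=0$.

Since $K$ has rank four, $\det S$ is at least a constant times a product of independent $\chi^2_4$ and $\chi^2_3$ variables. Hölder's inequality then gives $Ex_0^2<\infty$, so we may differentiate twice under the expectation. Also,
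$$\partial_\phi^2F(x_1)=x_2^2F''(x_1)-x_1F'(x_1)$$
has mean zero. The second derivative at $\zeta=0$ is therefore
$$
E\big[x_0^2F''(x_1)+x_1F'(x_1)\big]=E\big[(1+x_1^2)F''(x_1)+2x_1F'(x_1)\big]=-E\psi'(x_1),
$$
and it must be nonpositive.

*Step 2: the limit $\varepsilon\to0$.*

For $\psi\in\Psi$, let $\Phi(R)$ be the average of $\psi'(R\sin\phi)$ over $\phi$. This function is bounded and continuous. Because $\int\psi'=0$, it satisfies
$$\Phi(R)=O(R^{-3}),\qquad \int_0^\infty\Phi(R)\,R\,dR=0 .$$
The second identity follows by integrating $\psi'(x_1)$ over large discs.

Write $S=vv^{\mathsf T}+S'$ and $S'=gg^{\mathsf T}+\eta\mathcal W$. Here $v\sim\mathcal N(0,\varepsilon^{-1}I_2)$, $g\sim\mathcal N(0,I_2)$, the matrix $\mathcal W$ is standard Wishart with two degrees of freedom, and the three are independent. Put $\cosh d'=\operatorname{tr}S'/(2\sqrt{\det S'})$.

Substitute $v=S'^{1/2}z$ with $|z|^2=e^{2\ell}-1$. Let $U$ be twice the angle between $z$ and the leading eigenvector of $S'$. Then $\det S=e^{2\ell}\det S'$, and
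$$
x_0=\sqrt{1+R^2}=\cosh\ell\cosh d'+\sinh\ell\sinh d'\cos U . \tag{12}
$$
This gives
$$
\varepsilon^{-1}E\Phi(R)=E\Big[\sqrt{\det S'}\int_0^\infty\!\!\int_0^{2\pi}\Phi(R)\,e^{-\varepsilon|v|^2/2}\,e^{2\ell}\,\frac{dU}{2\pi}\,d\ell\Big].
$$
Split $e^{2\ell}=4\sinh\ell\cosh\ell+e^{-2\ell}$.

Formula (12) is the hyperbolic law of cosines, and $\sinh\ell\,d\ell\,dU$ is hyperbolic area in polar coordinates. Change to polar coordinates about the other center. The mean of $\cosh\ell$ over the circle of radius $d$ about that center is $\cosh d\cosh d'$. Hence, for any measurable $H\ge0$,
$$
\int_0^\infty\!\!\int_0^{2\pi}H(R)\sinh\ell\cosh\ell\,\frac{dU}{2\pi}\,d\ell=\cosh d'\int_0^\infty H(R)\,R\,dR .
$$
Taking $H=|\Phi|$ justifies dominated convergence, because $2\sqrt{\det S'}\cosh d'=\operatorname{tr}S'$ is integrable. Applied to the positive and negative parts of $\Phi$, the identity shows that the first term of the splitting contributes zero in the limit. Thus
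$$
\lim_{\varepsilon\to0}\varepsilon^{-1}E\psi'(x_1)=\tfrac12\,E\big[\sqrt{\det S'}\;\Phi(R')\big]. \tag{13}
$$
Here $R'$ is defined by (12), with $\ell$ exponential of rate $2$ and $U$ uniform, independent of each other and of $S'$.

*Step 3: the limit $\eta\to0$.*

We have $\det S'=\eta|g|^2\chi^2+\eta^2\det\mathcal W$, where $\chi^2\sim\chi^2_2$ is independent of $g$. So, almost surely,
$$
\sqrt\eta\,R'\to R_*=\frac{|g|}{2\chi}\,Z,\qquad Z=\cosh\ell+\sinh\ell\cos U .
$$
Apply (13) to $\psi(\sqrt\eta\,\cdot)\in\Psi$. By dominated convergence, the right side divided by $\eta$ tends to a positive multiple of $E^*\psi'(R_*\sin\phi)$. Here $P^*$ has density proportional to $|g|\chi$, and $\phi$ is an independent uniform angle.

By Step 1, it now suffices to find $\psi\in\Psi$ for which this limit is negative. We then choose $\eta$ small, and afterwards $\varepsilon$ small.

*Step 4: such a $\psi$ exists.*

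Given $\ell$, the mean of $1/Z$ is $1$, and $Z\ge e^{-\ell}$. So $EZ^{-5/2}\le Ee^{3\ell/2}<\infty$. Since also $E|g|^{-3/2}<\infty$, we get $E^*R_*^{-5/2}<\infty$.

Under $P^*$, the variable $R_*\sin\phi$ has density
$$
\nu(s)=\frac1\pi E^*\big[(R_*^2-s^2)^{-1/2}\,\mathbf 1_{\{R_*>|s|\}}\big].
$$
If no such $\psi$ existed, $\nu$ would agree almost everywhere with a nonincreasing function on $(0,\infty)$. It would then be bounded almost everywhere by
$$
\lim_{\sigma\downarrow0}\frac{P^*(|R_*\sin\phi|\le\sigma)}{2\sigma}=\frac1\pi E^*R_*^{-1}=\nu(0).
$$
But Fubini's theorem and scaling give
$$
\int_0^\infty\frac{\nu(s)-\nu(0)}{s^{5/2}}\,ds=\frac{E^*R_*^{-5/2}}\pi\Big(\int_0^1\frac{(1-s^2)^{-1/2}-1}{s^{5/2}}\,ds-\frac23\Big).
$$
Since $(1-s^2)^{-1/2}-1\ge s^2/2$, the last factor is at least $1/3$. The integral is therefore positive, which is a contradiction. ∎

In this construction the offending value of $\sinh w$ stays bounded as $\varepsilon\to0$, while $|\rho|\to1$ under $H_0$. The size of the biased test is therefore close to one.

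## 5 Future directions and an application

### 5.1 Future directions

Let $\alpha^*$ be the supremum of the levels below which the power is increasing in $|r|$ for every $K$. Theorems 6 and 9 show that $0.06\le\alpha^*<1$. We do not know its value, and we do not claim that the constants $0.06$ and $0.37$ are optimal.

Our proofs need a common covariance, so OU paths with different drifts are not covered. Neither are thresholds that depend on an estimate of $\theta$, nor the test of [3] based on $Y_{12}$ alone. We also leave open whether $\rho(T)$ has a monotone likelihood ratio in $r$ for OU paths, as it does for independent normal pairs.

### 5.2 An application: the stochastic heat equation

Following [3], consider two solutions of the stochastic heat equation on $[0,\pi]$ with additive space-time white noise, started at zero:
$$U_i(t,x)=\sqrt{2/\pi}\,\sum_{k\ge1}u_{k,i}(t)\sin kx,\qquad i=1,2 .$$
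The pairs $(u_{k,1},u_{k,2})$ are independent. The $k$-th pair solves (1) with $\theta=k^2$ and noise correlation $r_k\in(-1,1)$. Let $Y_{ij}^{(k)}$ and $\rho_k(T)$ be its statistics.

**Corollary 10.** *Fix $T>0$.*

*(a) Let $c_1,\dots,c_n\in(0,1)$. The test that rejects when $|\rho_k(T)|>c_k$ for some $k\le n$ has power strictly increasing in each of $|r_1|,\dots,|r_n|$.*

*(b) Suppose $r_k=r$ for all $k$. Let the weights $a_k\ge0$ be not all zero, with $\sum a_k/k^2<\infty$, and set*
$$
\rho_a=\frac{\sum_k a_kY_{12}^{(k)}}{\sqrt{\sum_k a_kY_{11}^{(k)}\,\sum_k a_kY_{22}^{(k)}}}.
$$
*Then $P_r(|\rho_a|>c)$ is strictly increasing in $|r|$ for every $c\in(0,1)$.*

**Proof.** (a) The Type-II error is a product of positive factors, and Theorem 7 applies to each.

(b) Let $K_k$ be the covariance of the centered $k$-th mode. Then $\rho_a$ is the correlation of Section 2 for $K=\bigoplus a_kK_k$. This operator is trace class because $\operatorname{tr}K_k\le T/(2k^2)$. Its largest eigenvalue belongs to some block $j$, and so $\kappa(K)\ge\kappa(K_j)>0.39$ by Lemma 11. Apply Theorem 6(ii). ∎

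Part (a) covers the procedure of [3], now with correlations that may vary from mode to mode. With $a_k\equiv1$, part (b) covers the space-time correlation of the two full fields, after subtracting the time average at each point.

## 6 Appendix

**Lemma 11.** *In each case of Theorem 7, the covariance $K$ of the centered observations satisfies $\kappa(K)>0.39$.*

**Proof.** Here the eigenvalues are not normalized, so (2) is applied to the ratios $\lambda_k/\lambda_1$. We assume $\theta>0$; the eigenvalue bounds extend to $\theta=0$ by continuity. Let $C$ be the covariance before centering, and let $\mathsf P$ be the projection orthogonal to the constants. Then $K=\mathsf PC\mathsf P$.

*Continuous observation.* The inverse of $C$ has the quadratic form
$$
\int_0^T(x'^2+\theta^2x^2)\,dt+\theta x(0)^2+\theta x(T)^2 .
$$
Its domain is $H^1[0,T]$ for the stationary start, and $\{x\in H^1:x(0)=0\}$ for the start at zero. Hence $C_{\rm Dir}\le C\le C_{\rm Neu}$, where these are the inverses of $\theta^2-d^2/dt^2$ with Dirichlet and Neumann conditions.

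The projection $\mathsf P$ removes the leading eigenvector of $C_{\rm Neu}$. Also $\lambda_k(K)\ge\lambda_{k+1}(C)$, by interlacing. Therefore
$$
\lambda_1(K)\le\frac1{\theta^2+\pi^2/T^2},\qquad \lambda_k(K)\ge\frac1{\theta^2+(k+1)^2\pi^2/T^2}.
$$
So $\lambda_k/\lambda_1\ge(k+1)^{-2}$. The terms $k=2,3,4$ give
$$
\kappa(K)\ge\sum_{j=3}^5\Big(\frac2{j^2}-\frac1{j^4}\Big)>0.40 . \tag{14}
$$

*Discrete observation.* Let $\varphi=e^{-\theta T/n}$. Up to a constant factor, the inverse of $C$ has the quadratic form
$$
(1-\varphi)^2\sum_{j=1}^nx_j^2+\varphi\sum_{j=1}^{n-1}(x_{j+1}-x_j)^2+\epsilon\,x_1^2+\varphi(1-\varphi)\,x_n^2 .
$$
Here $\epsilon=\varphi$ for the start at zero, and $\epsilon=\varphi(1-\varphi)$ for the stationary start. Both boundary coefficients lie in $[0,\varphi]$, so the form lies between the discrete Neumann and Dirichlet forms. The same argument gives, for $2\le k\le n-1$,
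$$
\frac{\lambda_k}{\lambda_1}\ge\frac{(1-\varphi)^2+4\varphi\sin^2\frac{\pi}{2n}}{(1-\varphi)^2+4\varphi\sin^2\frac{(k+1)\pi}{2n+2}}\ge\frac{\sin^2\frac\pi{2n}}{\sin^2\frac{(k+1)\pi}{2n+2}}\ge\frac1{(k+1)^2}.
$$
For $n\ge5$ this yields (14). For $n=3$ and $n=4$, the ratio of sines at $k=2$ exceeds $0.22$, so $\kappa(K)\ge0.22\times1.78>0.39$. ∎
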